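# Individual Rationality with Few Friends and Equal-Size Coalitions: Two Dichotomies for Symmetric Friend-Oriented Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the agents of a symmetric friend-oriented hedonic game can be divided into *individually rational* (IR) coalitions of size exactly $s$. We assume that everyone has at most $\Delta$ friends and that everyone with an enemy also has a friend. Schierreich and Schlotter proved this problem NP-complete for $s=3$ and $\Delta=4$, although a solution always exists if only the number of coalitions is prescribed. We determine its complexity for all constants $\Delta\ge1$ and $s\ge3$.

The boundary is arithmetic. If $s$ is a multiple of $\operatorname{lcm}(1,\dots,\Delta+1)$, then a solution always exists. For every other $s\ge 3$, deciding existence is NP-complete. For $\Delta\ge5$, the hardness persists even if any two agents are friends or enemies. For smaller $\Delta$, this restriction creates further tractable cases, all of which we identify: every $s$ for $\Delta\le2$, the even $s$ for $\Delta=3$, and $s=6$ and $s\equiv12,36\pmod{60}$ for $\Delta=4$.

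## 1 Introduction

Suppose that you are planning a banquet at which every table has $s$ chairs, and no chair may stay empty. The guests are easy to please. With one friend at their table they will put up with anybody, and without one they only ask to be kept away from their enemies. Everyone has a friend among the guests, though nobody has more than a handful. Which tables should you order so that a seating plan is sure to exist, or at least so that you can efficiently tell whether it does?

This is a question about *individual rationality* (IR) in *friend-oriented hedonic games* [5,15]. Schierreich and Schlotter [16] recently studied these games under constraints on the number and the sizes of the coalitions. They call an agent with enemies but no friends a *recluse*, and they prove two contrasting results for symmetric games without recluses. If only the number of coalitions is given, then an IR partition always exists [16, Theorem 8]. If all coalitions must have size three, then deciding existence is NP-complete, even with at most four friends per agent and no neutrals [16, Theorem 3]. Sizes up to two are tractable [16, Theorem 4]. This raises two questions.

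1. For which coalition sizes does the existence guarantee survive?
2. For which coalition sizes and numbers of friends does the hardness persist?

Hardness for one size need not carry over to a larger one. An IR coalition may consist of several unrelated groups of friends, so a larger size offers more ways of fitting groups together.

**Table 1.** The sizes $s\ge3$ for which the problem is polynomial-time solvable, for symmetric games without recluses and with at most $\Delta$ friends per agent. All other cases are NP-complete. In the middle column, a solution always exists. We write $L_\Delta=\operatorname{lcm}(1,\dots,\Delta+1)$.

| | Neutrals allowed (Theorem 1) | No neutrals (Theorem 2) |
|---|---|---|
| $\Delta=1$ | $s$ even | all $s$ |
| $\Delta=2$ | $6\mid s$ | all $s$ |
| $\Delta=3$ | $12\mid s$ | $s$ even |
| $\Delta=4$ | $60\mid s$ | $s=6$ or $s\equiv0,12,36\pmod{60}$ |
| $\Delta\ge5$ | $L_\Delta\mid s$ | $L_\Delta\mid s$ |

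### 1.1 Our Contribution

We answer both questions for every fixed common coalition size $s$ and every fixed bound $\Delta$ on the number of friends; see Table 1.

With neutrals, the problem is either trivial or NP-complete (Section 3). The existence guarantee extends exactly to the multiples of $L_\Delta$, and for no other $s\ge3$ can it even be replaced by an efficient test, unless $\mathsf P=\mathsf{NP}$.

Our main result is the classification without neutrals (Section 4). Here, the task is to partition a graph of maximum degree $\Delta$ into $s$-vertex subgraphs with no isolated vertices. With four friends, for example, sizes $6$, $12$, and $36$ are tractable, while sizes $4$, $8$, and $24$ are NP-complete.

The lower bounds rest on a reduction that turns suitable bin-packing inequalities into hardness proofs. The algorithms show that the cases it misses are tractable, and they rely on matching theory. One ingredient may be of separate interest: deciding whether a graph has a $\{K_2,K_{1,3}\}$-factor is polynomial for maximum degree three and NP-complete for maximum degree four.

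### 1.2 Related Work

Friend-oriented preferences are due to Dimitrov *et al.* [5], whose model has no neutrals; these were added by Ohta *et al.* [15]. Coalitions of prescribed or bounded size have been studied with respect to stability [1,2] and fairness [4]. Fioravantes *et al.* [8] considered IR under size constraints for additively separable and fractional preferences. The work closest to ours is [16], which bounds the number of friends in individual reductions but does not classify the problem by this number.

In graph theory, Enomoto [7] showed that large *minimum* degree guarantees partitions of connected graphs into parts of prescribed sizes without isolated vertices. Hell and Kirkpatrick [12] classified the complexity of packing stars of prescribed orders. Their results give the hardness of $\{K_2,K_{1,3}\}$-factors in general graphs, but we need the exact degree threshold. Monnot and Toulouse [14] proved that partitioning a graph of maximum degree three into three-vertex paths is NP-complete, which is our case $\Delta=s=3$.

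We borrow several ideas. The gadget of Lemma 4 is the usual one for degree constraints with a gap of length two [3]. The weights in Lemma 5 follow Gomory's inequalities for cyclic groups [10]. Lemma 6 is a stepwise relative of a theorem of Egawa and Furuya [6] on star packings that contain a maximum matching. Theorem 3 uses the algorithm of Kazda, Kolmogorov, and Rolínek [11].

## 2 Preliminaries

There are $n$ agents, and any two of them are mutual *friends*, mutual *enemies*, or mutually *neutral*. We write $G$ for the friendship graph. Under friend-oriented preferences, a partition into coalitions is IR if and only if every agent's coalition contains one of their friends or none of their enemies [16, Observation 1].

Fix integers $\Delta\ge1$ and $s\ge3$. We study two restrictions of the problem IR-FO-BSC from [16].

1. In $\mathrm{FEN}(\Delta,s)$, the input is a symmetric game with $n=ks$ agents, no recluses, and at most $\Delta$ friends per agent. We ask for an IR partition into $k$ coalitions of size $s$.
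2. $\mathrm{FE}(\Delta,s)$ is the special case without neutrals. An instance is just a graph $G$ of maximum degree at most $\Delta$ with no isolated vertex, and no coalition may induce a subgraph with an isolated vertex.

Both problems are in NP, and hardness for $\Delta$ implies hardness for every larger $\Delta$.

A *star of order* $i\ge2$ is a copy of $K_{1,i-1}$. A *star factor* is a spanning subgraph whose components are stars. Equivalently, it covers all vertices and each of its edges has an endpoint of degree one. Any multiset of edges that covers all vertices can be *pruned* to a star factor, by repeatedly deleting an edge whose endpoints both have degree at least two.

For a star factor $F$, let $N(F)$ be the number of stars, $x_i(F)$ the number of stars of order $i$, and $\operatorname{odd}(F)$ the number of stars of odd order. Then $F$ has $n-N(F)$ edges and exactly $\operatorname{odd}(F)$ vertices of even degree. Moreover, $N(F)\le\nu$, where $\nu$ is the size of a maximum matching in $G$.

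A multiset of positive integers is *packable* if it can be split into *bins* of sum exactly $s$. A star factor is packable if the multiset of its orders is. For fixed $\Delta$ and $s$, this can be tested in polynomial time by dynamic programming over the vectors $(x_2,\dots,x_{\Delta+1})$. Taking a star factor inside each coalition gives the following.

**Observation 1.** *A graph is a yes-instance of $\mathrm{FE}(\Delta,s)$ if and only if it has a packable star factor.*

Statements marked with $\star$ are proved in the appendix.

## 3 Games with Neutrals

If $s$ is divisible by every possible order of a star, then it does not matter which star factor we choose. This follows from a standard zero-sum argument.

**Lemma 1 ($\star$).** *Every multiset over $\{1,\dots,\Delta+1\}$ whose sum is a multiple of $L_\Delta$ can be split, in polynomial time, into parts of sum $L_\Delta$.*

Conversely, a single order that does not divide $s$ already causes hardness. Stars of this order have to be broken, and the agents who lose their friend must then sit with neutrals.

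**Theorem 1.** *Let $\Delta\ge1$ and $s\ge3$. If $L_\Delta\mid s$, then every instance of $\mathrm{FEN}(\Delta,s)$ has a solution, which can be found in polynomial time. Otherwise, $\mathrm{FEN}(\Delta,s)$ is NP-complete.*

*Proof.* Suppose that $L_\Delta\mid s$. Take a star factor of the non-isolated vertices of $G$. An isolated vertex has no enemies, since there are no recluses, and we treat it as a piece of order one. By Lemma 1, the pieces can be grouped into coalitions of size $s$, and these are IR.

Otherwise, let $j$ be the least positive integer not dividing $s$, so $2\le j\le\Delta+1$. We reduce from the problem of partitioning a graph $H$ into cliques of size $s$, which is NP-complete for every $s\ge3$ [13]. We assume that $s$ divides $|V(H)|$. In both constructions below, all pairs not mentioned are enemies.

*Case A: $j=2$.* For each $v\in V(H)$, create two friends $a_v$ and $b_v$. For each edge $uv$, make the pairs $a_u,a_v$ and $b_u,b_v$ neutral. A clique partition of $H$, applied to both copies of $V(H)$, is a solution.

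Conversely, since $s$ is odd, every coalition of a solution contains an agent whose friend is elsewhere. All other members are neutral to this agent, so the coalition lies in one copy of $V(H)$. Then no member has a friend in it, and hence it is a clique of $H$.

*Case B: $j\ge3$.* Let $\rho\in\{1,\dots,j-1\}$ satisfy $\rho\equiv-s\pmod j$. The positive integer $s/(j-1)$ is also congruent to $-s$, so it is at least $\rho$. Thus $s=\rho(j-1)+tj$ for an integer $t\ge0$. Replacing $H$ by $\rho$ disjoint copies, we may assume that $|V(H)|=\rho h$ for an integer $h$.

For each $v\in V(H)$, create a friendship star of order $j$ with a distinguished leaf $b_v$. Add $th$ further stars of order $j$. For each edge $uv$, make $b_u$ and $b_v$ neutral. There are $n=\rho h+hs$ agents.

Given a clique partition of $H$, use it to group the agents $b_v$. What remains are $\rho h$ *truncated* stars of order $j-1\ge2$ and $th$ full stars. They form $h$ coalitions, each with $\rho$ truncated and $t$ full stars.

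Conversely, consider a solution. An undistinguished leaf has no neutrals, so it is with its center. Call $b_v$ *detached* if it is not with its center. A coalition containing a detached agent consists of distinguished leaves only. They are therefore all detached and form a clique of $H$.

Every other coalition consists of full and truncated stars. The number of its truncated stars is congruent to $\rho$ modulo $j$, and is thus at least $\rho$. There are at least $(n-\rho h)/s=h$ such coalitions. Hence all $\rho h$ distinguished leaves are detached, and we obtain a clique partition of $H$. ∎

The positive part of Theorem 1 needs both of our standing assumptions.

**Observation 2.** *If recluses are allowed, or if relations may be asymmetric, then the problem is NP-complete for all $\Delta\ge1$ and $s\ge3$.*

*Proof.* With recluses, take $V(H)$ as the agents, with adjacent vertices neutral and all other pairs enemies. For the asymmetric case, add $s$ agents forming a directed friendship cycle, each of whom regards everyone but their successor as an enemy. Let every vertex of $H$ regard one agent of the cycle as a friend. Now there are no recluses, and the cycle must form a coalition on its own. In both games, solutions correspond to partitions of $H$ into cliques of size $s$. ∎

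## 4 Games without Neutrals

The reduction of Theorem 1 stores its input in the neutral pairs. Without neutrals, the input has to fit into the bounded-degree graph $G$, and for $\Delta\le4$ this changes the answer.

**Theorem 2.** *Let $\Delta\ge1$ and $s\ge3$. The problem $\mathrm{FE}(\Delta,s)$ is polynomial-time solvable if*

- *$\Delta\le2$, or*
- *$\Delta=3$ and $s$ is even, or*
- *$\Delta=4$ and either $s=6$ or $s\equiv0,12,36\pmod{60}$, or*
- *$\Delta\ge5$ and $L_\Delta\mid s$.*

*In all other cases, it is NP-complete.*

We prove the hardness in Sections 4.1 and 4.2, and give the algorithms in Sections 4.3 and 4.4.

### 4.1 Small Coalitions

We start with two base cases. For size four, the star factor must have odd degrees only. Our reduction exploits the additional fact that a leaf of one star cannot be the center of another.

**Lemma 2.** *$\mathrm{FE}(3,3)$ and $\mathrm{FE}(4,4)$ are NP-hard.*

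*Proof.* By Observation 1, the first problem asks for a partition of a graph of maximum degree three into three-vertex paths, which is NP-hard [14]. The second asks for a star factor with orders $2$ and $4$ only, in a graph with $4\mid n$.

We reduce from satisfiability with at most three literals per clause and at most two occurrences per literal. Its hardness follows from that of the version with at most three occurrences per variable [18] by eliminating pure literals.

A *wire* between $u$ and $v$ is a path $u,p,q,v$ with two new vertices $p,q$ of degree two. In a factor with odd degrees, a wire is either *off*, contributing only $pq$, or *on*, contributing $up$ and $qv$. For a formula with $m$ variables, we construct $G$ as follows.

- For each variable $z$, a *selector* is adjacent to two pendant vertices and to two *literal vertices* $u_z$ and $u_{\neg z}$.
- For each clause, a *clause vertex* is wired to the vertices of its literals.
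- There are *collectors* $g_1,\dots,g_{2m}$. Each $g_i$ is wired to the $i$-th literal vertex and, if $i<2m$, to $g_{i+1}$.

If the number of vertices is odd, we attach a pendant vertex to $g_1$. If it is then not divisible by four, we add a disjoint edge. The maximum degree is four.

Suppose that $G$ has a star factor with odd degrees. Each selector uses both pendant edges, so it has degree three and exactly one of its literal vertices is its leaf. Declare that literal false. All wires at a false literal are off. Each clause vertex has a wire that is on, so each clause contains a true literal.

Conversely, take a satisfying assignment. Use all pendant edges, and join each selector to its false literal. For each clause, switch on one wire leading to a true literal and switch off the others. Set the collector wire of each literal vertex so that this vertex has odd degree; for false literals, this wire is off. For $i=1,\dots,2m-1$ in turn, set the wire from $g_i$ to $g_{i+1}$ so that $g_i$ has odd degree.

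Now all vertices other than $g_{2m}$ have odd degree. As $n$ is even, so does $g_{2m}$. Every chosen edge has an endpoint of degree one, namely a pendant vertex, an inner vertex of a wire, or a false literal. Hence we have a star factor with orders $2$ and $4$. ∎

Hardness can be moved along residue classes by adding stars that cannot be broken.

**Lemma 3.** *Let $2\le j\le\Delta+1$ and $3\le r\le j+1$ with $r\ne j$. If $s\ge r$ and $s\equiv r\pmod j$, then $\mathrm{FE}(\Delta,r)$ reduces in polynomial time to $\mathrm{FE}(\Delta,s)$.*

*Proof.* Given $G$ with $kr$ vertices, add $k(s-r)/j$ disjoint stars of order $j$. A solution for $G$ extends by giving $(s-r)/j$ new stars to each coalition.

Conversely, in a solution for the new graph, each new star lies within one coalition. So the number of vertices of $G$ in a coalition is congruent to $r$ modulo $j$. This number is not one, and hence it is at least $r$. As there are $k$ coalitions, it is exactly $r$. ∎

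### 4.2 Large Coalitions

Lemma 3 is not enough; in particular, it gives nothing for the residue $r=2$. We therefore turn to a second reduction, driven by an inequality that every bin must satisfy. Given a set $S$ of orders, a *pattern* is a multiset over $S$ with sum $s$.

**Lemma 4.** *Let $\{i,i+1,i+2,i+3\}\subseteq S\subseteq\{2,\dots,\Delta+1\}$. Suppose that there are weights $w\colon S\to\mathbb R$ and a number $\theta$ such that*

1. *every pattern has total weight at least $\theta$,*
2. *each of $i$ and $i+3$ occurs in a pattern of weight exactly $\theta$, and*
3. *$3w(i+1)<2w(i)+w(i+3)$ and $3w(i+2)<w(i)+2w(i+3)$.*

*Then $\mathrm{FE}(\Delta,s)$ is NP-hard.*

*Proof.* We reduce from Exact Cover by 3-Sets, which is NP-hard even if each element lies in at least one and at most three triples [9]. Let there be $3q$ elements and $p\ge q$ triples.

Take the incidence graph of elements and triples, and attach $i-1\ge1$ pendant vertices to each triple. Let $T_i\ni i$ and $T_{i+3}\ni i+3$ be patterns of weight $\theta$. Take $p-q$ copies of $T_i$ with one entry $i$ removed, and $q$ copies of $T_{i+3}$ with one entry $i+3$ removed. For every remaining entry, add a disjoint star of that order. The resulting graph has $ps$ vertices and maximum degree at most $\Delta$.

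An exact cover yields $q$ stars of order $i+3$ and $p-q$ stars of order $i$. These supply the removed entries, so we get a packable star factor.

Conversely, every star factor contains the added stars and all pendant edges. Therefore, each element is a leaf in the star of exactly one triple. If triple $t$ receives $d_t$ elements, then its star has order $i+d_t$, and $\sum_t d_t=3q$. By condition 3,
$$\sum_t w(i+d_t)\le\sum_t\Big(w(i)+\frac{d_t}{3}\big(w(i+3)-w(i)\big)\Big)=(p-q)\,w(i)+q\,w(i+3),$$
with equality only if every $d_t$ is $0$ or $3$. Together with the added stars, the right-hand side amounts to $p\theta$. By condition 1, a packable factor has weight at least $p\theta$. So equality holds for such a factor, and the triples with $d_t=3$ form an exact cover. ∎

Five choices of weights will suffice.

**Lemma 5.** *$\mathrm{FE}(\Delta,s)$ is NP-hard in each of the following cases:*

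- *(a) $\Delta=4$, $s\equiv2\pmod3$, and $s\ge5$;*
- *(b) $\Delta=4$, $s\equiv2\pmod4$, and $s\ge10$;*
- *(c) $\Delta=5$ and $s=6$;*
- *(d) $\Delta=5$, $s\equiv2\pmod5$, and $s\ge12$;*
- *(e) $s\equiv2\pmod j$ and $s\ge j+2$, where $7\le j\le\Delta+1$ and $\gcd(j,6)=1$.*

*Proof.* For (a)–(d), we apply Lemma 4 with $S=\{i,\dots,i+3\}$ and the following data.

| Case | $i$ | $w(i),\dots,w(i+3)$ | $\theta$ | Patterns of weight $\theta$ |
|---|---|---|---|---|
| (a) | 2 | 2, 0, 1, 2 | 2 | $\{2\}$ and $\{5\}$, filled up with threes |
| (b) | 2 | 2, 1, 0, 1 | 2 | $\{2\}$ and $\{5,5\}$, filled up with fours |
| (c) | 3 | 1, 0, 0, 2 | 2 | $\{3,3\}$ and $\{6\}$ |
| (d) | 3 | 4, 2, 0, 3 | 6 | $\{3,4\}$ and $\{6,6\}$, filled up with fives |

Conditions 2 and 3 can be read off the table, so we check condition 1. In (a), the weight of a pattern is non-negative and congruent to $s$ modulo $3$. In (b), a multiset of weight below $2$ consists of fours and at most one odd entry, so its sum is not $2$ modulo $4$. In (c), there are no other patterns. In (d), a multiset of weight below $6$ becomes $\emptyset$, $\{3\}$, $\{4\}$, $\{6\}$, $\{4,4\}$, or $\{4,6\}$ after deleting its fives. None of these has sum $2$ modulo $5$.

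For (e), let $i=2$, $S=\{2,3,4,5,j-3,j\}$, and $\theta=1$. For an integer $x$, define $\langle x\rangle\in\{0,\dots,j-1\}$ by $-3\langle x\rangle\equiv x\pmod j$. Put $t=\langle2\rangle$. Then $3t+2\in\{j,2j\}$, and since $j\ge7$ is odd, we have $t\ge3$ and $j-t\ge3$. Set
$$w(x)=\begin{cases}\langle x\rangle/t&\text{if }\langle x\rangle\le t,\\ (j-\langle x\rangle)/(j-t)&\text{otherwise.}\end{cases}$$

Given a pattern, replace each entry $x$ by $\langle x\rangle$ in the first case and by $\langle x\rangle-j$ in the second. The resulting sum is congruent to $t$ modulo $j$. Thus the positive terms sum to at least $t$, or the negative terms sum to at most $-(j-t)$. Either way the weight is at least $1$, which is condition 1.

We have $\langle5\rangle=t-1$, $\langle j-3\rangle=1$, and $\langle j\rangle=0$. So $\{2\}$ and $\{5,j-3\}$, filled up with copies of $j$, are patterns of weight $1$. This is condition 2.

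Finally, $w(2)=1$ and $w(5)=1-1/t\ge2/3$, so condition 3 holds if $w(3)$ and $w(4)$ are below $7/9$. From $\langle3\rangle=j-1$ we get $w(3)\le1/3$. If $j=3t+2$, then $\langle4\rangle=2t$ and $w(4)=(t+2)/(2t+2)\le5/8$. If $2j=3t+2$, then $\langle4\rangle=t/2-1$ and $w(4)<1/2$. ∎

*Proof of the hardness in Theorem 2.*

*Case A: $\Delta=3$.* Every odd $s$ is hard by Lemma 2 and Lemma 3 with $(j,r)=(2,3)$.

*Case B: $\Delta=4$.* By Case A, we may assume that $s$ is even. If $s\equiv1\pmod3$, use Lemmas 2 and 3 with $(j,r)=(3,4)$. If $s\equiv2\pmod3$, use Lemma 5(a). If $s\equiv6\pmod{12}$ and $s\ne6$, use Lemma 5(b). If $12\mid s$ and $s\equiv3,4\pmod5$, use Lemmas 2 and 3 with $j=5$ and $r\in\{3,4\}$. This leaves exactly $s=6$ and $s\equiv0,12,36\pmod{60}$.

*Case C: $\Delta=5$.* Lemma 5(c) covers $s=6$, and then Lemma 3 with $(j,r)=(5,6)$ covers $s\equiv36\pmod{60}$. Lemma 5(d) covers $s\equiv12\pmod{60}$. Together with Case B, every $s\ge3$ not divisible by $L_5=60$ is hard.

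*Case D: $\Delta\ge6$.* We use induction on $s$, where $L_\Delta\nmid s$. By Case C, we may assume that $60\mid s$. The least positive integer $j$ not dividing $s$ is then a prime power with $7\le j\le\Delta+1$. Also, $s\ge(j-1)(j-2)>j+1$. Let $r\in\{2,\dots,j+1\}$ be congruent to $s$ modulo $j$, and note that $j\nmid r$.

If $r\ge3$, then $\mathrm{FE}(\Delta,r)$ is hard by induction, since $r<s$ and $L_\Delta\nmid r$. So Lemma 3 applies. If $r=2$, then $j$ is not a power of $2$ or $3$, because $12\mid s$. So Lemma 5(e) applies. ∎

### 4.3 Optimal Star Factors

In the remaining cases, packability will turn out to depend only on the number of stars, the number of odd stars, and the number of stars of order five. We first show that the number of stars can be raised one step at a time, with little effect on the other two.

**Lemma 6.** *Given a star factor $F$ with $N(F)<\nu$, we can find in polynomial time a star factor $F'$ with $N(F')=N(F)+1$ and $\deg_{F'}(v)\le\deg_F(v)$ for every vertex $v$. Moreover, $\operatorname{odd}(F')\le\operatorname{odd}(F)+2$.*

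*Proof.* Let $M$ contain one edge from each star of $F$. As $|M|<\nu$, we can find an $M$-augmenting path $P=v_1\dots v_{2t}$. Its endpoints are leaves of $F$ not covered by $M$. Let $F^-$ arise from $F$ by deleting the edges at $v_1$ and $v_{2t}$.

Suppose that some $v_i$ with odd $i\ge3$ has degree at least two in $F^-$. Then it is the center of a star, with a leaf $z\notin\{v_1,v_{i-1},v_{2t}\}$. Replace $v_{i-1}v_i$ by $v_iz$ in $M$. The new matching still has one edge from each star, and $v_1\dots v_{i-1}$ is a shorter augmenting path for it. Repeating this, and updating $F^-$ each time, we may assume that $v_3,v_5,\dots,v_{2t-1}$ have degree one in $F^-$.

Obtain $F'$ from $F^-$ by replacing the edges of $P$ in $M$ with the other edges of $P$. The endpoints of $P$ regain degree one, and all other degrees are as in $F^-$. Each new edge has an endpoint of degree one, namely the one with odd index. Each old edge keeps such an endpoint. So $F'$ is a star factor with one edge fewer than $F$. No degree increases and the degree sum drops by two, so at most two degrees change parity. ∎

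**Lemma 7.** *Let $G$ have no isolated vertices. In polynomial time, we can find a star factor with $\nu$ stars that*

- *(a) maximizes $2N-\operatorname{odd}$ among all star factors.*

*If $G$ has maximum degree at most four, we can also find one with $\nu$ stars that*

- *(b) minimizes $x_5$ among all star factors.*

*Proof.* Applying Lemma 6 worsens neither objective. It therefore suffices to find optimal factors with any number of stars.

(a) For a multiset $H$ of edges covering all vertices, let its *cost* be $2|H|$ plus the number of vertices of even degree. A star factor has cost $2n-(2N-\operatorname{odd})$, and pruning never increases the cost. So we seek a cover of minimum cost.

In an auxiliary graph on $V(G)$, join vertices at distance one by an edge of weight $2$, and vertices at distance two by an edge of weight $4$. The *price* of a matching is its weight plus $3$ for each unmatched vertex. A matching of minimum price can be found by weighted matching [17].

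Given a star factor, match each center to one of its leaves and pair up the other leaves. One leaf stays unmatched in each star of odd order, so the price is at most the cost.

Conversely, given a matching, replace each of its edges by a shortest path in $G$. Now exactly the unmatched vertices have even degree. Add an arbitrary edge at each of them. Afterwards, only the other endpoints of these added edges can have even degree. So we get a cover whose cost is at most the price.

(b) Attach a new pendant edge to every vertex. Find a subgraph in which every original vertex has degree between one and three, using the minimum number $\mu$ of new edges. This is a weighted degree-constrained subgraph problem, solvable in polynomial time [17].

Every star factor has $x_5\ge\mu$, since we can detach one leaf from each star of order five and cover it by its new edge. Conversely, delete the new edges from the optimal subgraph. While some vertex of $G$ is uncovered, add an edge of $G$ at that vertex. There are at most $\mu$ steps, and each creates at most one vertex of degree four. Pruning gives a star factor with $x_5\le\mu$. ∎

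For three friends, we also need to minimize the number of odd stars regardless of $N$. By Lemma 2, this is NP-hard for maximum degree four. For maximum degree three, we use the following tool.

An *even delta-matroid* is a non-empty set family $\mathcal R$ with the following exchange property, where $\oplus$ denotes symmetric difference: for all $X,Y\in\mathcal R$ and $\alpha\in X\oplus Y$, there is $\beta\in(X\oplus Y)\setminus\{\alpha\}$ with $X\oplus\{\alpha,\beta\}\in\mathcal R$. Suppose that we are given explicitly listed even delta-matroids $\mathcal R_u$, such that each element belongs to the ground sets of exactly two of them. For a choice of sets $X_u\in\mathcal R_u$, an element is *inconsistent* if it lies in exactly one of its two chosen sets. Kazda, Kolmogorov, and Rolínek [11, Theorem 21] show that a choice with the fewest inconsistent elements can be found in polynomial time.

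The idea is to represent each edge by two opposite arcs. A center must use outgoing arcs only, which prevents two centers from sharing an edge.

**Theorem 3.** *Given a graph of maximum degree at most three without isolated vertices, we can find a star factor minimizing $x_3$ in polynomial time.*

*Proof.* Each edge $uv$ gives two arcs $(u,v)$ and $(v,u)$. The ground set of $\mathcal R_u$ consists of all arcs incident with $u$. An edge is *active* in a set $X$ if $X$ contains exactly one of its two arcs. Let $\mathcal R_u$ contain all sets with exactly one active edge and, if $u$ has degree three, also the set $O_u$ of the three arcs leaving $u$.

**Exchange property.** Let $X,Y\in\mathcal R_u$ and $\alpha\in X\oplus Y$. Note that $X\oplus Y$ contains exactly one arc of an edge if and only if this edge is active in exactly one of $X$ and $Y$.

Suppose first that $X$ and $Y$ each have one active edge. If the reverse of $\alpha$ lies in $X\oplus Y$, take it as $\beta$; the active edge does not change. Otherwise, the active edges of $X$ and $Y$ differ, and $\alpha$ lies on one of them. Take $\beta\in X\oplus Y$ on the other. Then $X\oplus\{\alpha,\beta\}$ has the same unique active edge as $Y$.

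Suppose now that one of the two sets is $O_u$, and let $e_1$ be the active edge of the other. Then $X\oplus Y$ contains exactly one arc of each of the remaining edges $e_2,e_3$, and either no arc or both arcs of $e_1$. If it contains no arc of $e_1$, then the only possible exchange turns $X$ into $Y$. If it contains both, choose $\beta$ so that exactly one of $\alpha,\beta$ lies on $e_1$; say the other lies on $e_2$. The exchange toggles the activity of $e_1$ and $e_2$. Afterwards, the only active edge is $e_3$ if $X=O_u$, and $e_2$ otherwise.

Hence we can compute sets $X_u\in\mathcal R_u$ with the minimum number $\mu$ of inconsistent arcs.

**Every star factor has $x_3\ge\mu$.** Orient each star away from a center, and give each vertex the set of these arcs incident with it. For the center of a star of order three, omit one of its two arcs. All these sets are admissible, and exactly $x_3$ arcs are inconsistent.

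**Constructing a star factor with $x_3\le\mu$.** Let $H$ consist of the edges $uv$ that are active in $X_u$ and have two consistent arcs; this condition is symmetric in $u$ and $v$. If $u$ has degree at least two in $H$, then $X_u=O_u$. Two such vertices $u,v$ are not adjacent in $H$, since $(u,v)$ would be inconsistent. So the components of $H$ are stars and isolated vertices.

Every $X_u$ has an odd number of active edges. Thus, if $u$ has even degree in $H$, some edge active in $X_u$ has an inconsistent arc, and we charge $u$ to this edge. An edge charged twice is active at both ends, so both of its arcs are inconsistent. Hence $H$ has at most $\mu$ vertices of even degree.

While $H$ has an isolated vertex $v$, add an edge $vz$ of $G$. If $z$ was a leaf of a star of order at least three, also delete its old edge. The components remain stars and isolated vertices. The degree of $v$ becomes odd and just one other degree changes parity, so the number of even degrees does not grow. We end with a star factor satisfying $x_3=\operatorname{odd}\le\mu$. ∎

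### 4.4 Small Number of Friends

It remains to characterize packability. In the next two lemmas, we consider a multiset with sum $ks$ in which each number $i$ occurs $x_i$ times.

**Lemma 8 ($\star$).** *Let $s\ge4$ be even. A multiset over $\{2,3,4\}$ with sum $ks$ is packable if and only if*
$$x_3\le2k\lfloor s/6\rfloor,\tag{1}$$
$$x_3/2+x_4\le k\lfloor s/4\rfloor,\tag{2}$$
$$x_3+x_4\le k\lfloor s/3\rfloor.\tag{3}$$

**Lemma 9 ($\star$).** *For a multiset over $\{2,3,4,5\}$ with sum $ks$, let*
$$W=2x_2+3x_3+4x_4,\qquad D=3x_2+2x_3+x_4,\qquad E=4x_2+x_3+3x_4.$$

- *(a) If $s=6$ or $s\equiv36\pmod{60}$, it is packable if and only if $W\ge6k$ and $D\ge4k$.*
- *(b) If $s\equiv12\pmod{60}$, it is packable if and only if $D\ge3k$ and $E\ge4k$.*

*Proof of the tractability in Theorem 2.* Theorem 1 covers the case $L_\Delta\mid s$. In the other cases, we show how to find a packable star factor whenever one exists.

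*Case A: $\Delta\le2$.* All stars have order two or three, so $N$ determines the multiset of orders. A path or cycle on $p$ vertices can be cut into any number of stars from $\lceil p/3\rceil$ to $\lfloor p/2\rfloor$, and into no other number. We test each attainable value of $N$.

*Case B: $\Delta=3$ and $s$ is even.* We have $x_3+2x_4=n-2N$. So (2) is equivalent to $N\ge k\lceil s/4\rceil$, and (3) is equivalent to $2N-\operatorname{odd}\ge n-2k\lfloor s/3\rfloor$. Assume that some star factor satisfies (1)–(3).

If $s\equiv0,2\pmod6$, then $\lfloor s/3\rfloor=2\lfloor s/6\rfloor$, so (3) implies (1). The factor of Lemma 7(a) satisfies (2) and (3), and is therefore packable.

If $s=6B+4$, then (1) implies (3), because it gives $4(x_3+x_4)\le n+x_3\le4k(2B+1)$. The factor $F$ of Theorem 3 satisfies (1), so we are done if it satisfies (2). Otherwise,
$$ks/4\le N(F)<k\lceil s/4\rceil\le\nu.$$
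Then $s\equiv2\pmod4$, and hence $B\ge1$. Apply Lemma 6 until $N=k\lceil s/4\rceil$. The resulting factor satisfies (2). It also satisfies (1), since $x_3\le2x_2+x_3=4N-n=2k\le2kB$.

*Case C: $\Delta=4$.* For every star factor, we have
$$W=n-5x_5,\qquad D=5N-n,\qquad 2E=5(2N-\operatorname{odd})-n.$$
Thus the factor of Lemma 7(b) maximizes $W$ and $D$ simultaneously, and the factor of Lemma 7(a) maximizes $D$ and $E$ simultaneously. By Lemma 9, it suffices to test the former if $s=6$ or $s\equiv36\pmod{60}$, and the latter if $s\equiv12\pmod{60}$. ∎

## 5 Conclusion

We classified individual rationality in symmetric friend-oriented games without recluses, for every fixed common coalition size and every fixed bound on the number of friends. The results of [16] single out the enmity structure as the source of hardness. Ours show that when enmities are unrestricted, the number of friends matters as well, through the divisors of the coalition size.

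Our results assume that all coalitions have the same size. It would be natural to classify other fixed sets of permitted sizes, with the multiplicity of each size given in the input. We also leave open the asymmetric case without neutrals, and the question of whether Theorem 3 can be proved by a direct reduction to matching.

## References

1. Bilò, V., Monaco, G., Moscardelli, L.: Hedonic games with fixed-size coalitions. In: AAAI 2022
2. Bullinger, M., Dunajski, A., Elkind, E., Gilboa, M.: Single-deviation stability in additively separable hedonic games with constrained coalition sizes. arXiv:2510.12641 (2025)
3. Cornuéjols, G.: General factors of graphs. J. Combin. Theory Ser. B **45** (1988)
4. Deligkas, A., Eiben, E., Ioannidis, S.D., Knop, D., Schierreich, Š.: Balanced and fair partitioning of friends. In: AAAI 2025. arXiv:2503.10830
5. Dimitrov, D., Borm, P., Hendrickx, R., Sung, S.C.: Simple priorities and core stability in hedonic games. Soc. Choice Welf. **26** (2006)
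6. Egawa, Y., Furuya, M.: On star-packings having a large matching. Australas. J. Combin. **70**(3), 336–339 (2018)
7. Enomoto, H.: Graph decompositions without isolated vertices. J. Combin. Theory Ser. B **63** (1995)
8. Fioravantes, F., Gahlawat, H., Melissinos, N., Schierreich, Š.: Individual rationality in constrained hedonic games: Additively separable and fractional preferences. arXiv:2603.21826 (2026)
9. Garey, M.R., Johnson, D.S.: Computers and Intractability. Freeman (1979)
10. Gomory, R.E.: Some polyhedra related to combinatorial problems. Linear Algebra Appl. **2** (1969)
11. Kazda, A., Kolmogorov, V., Rolínek, M.: Even delta-matroids and the complexity of planar Boolean CSPs. ACM Trans. Algorithms **15** (2019). Numbering as in arXiv:1602.03124
12. Hell, P., Kirkpatrick, D.G.: Packings by complete bipartite graphs. SIAM J. Algebraic Discrete Methods **7** (1986)
13. Kirkpatrick, D.G., Hell, P.: On the complexity of general graph factor problems. SIAM J. Comput. **12** (1983)
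14. Monnot, J., Toulouse, S.: The path partition problem and related problems in bipartite graphs. Oper. Res. Lett. **35** (2007)
15. Ohta, K., Barrot, N., Ismaili, A., Sakurai, Y., Yokoo, M.: Core stability in hedonic games among friends and enemies: Impact of neutrals. In: IJCAI 2017
16. Schierreich, Š., Schlotter, I.: Individual rationality in constrained hedonic games: Friends, enemies, and neutrals. arXiv:2608.14461 (2026)
17. Schrijver, A.: Combinatorial Optimization: Polyhedra and Efficiency. Springer (2003)
18. Tovey, C.A.: A simplified NP-complete satisfiability problem. Discrete Appl. Math. **8** (1984)

## A Additional Material for Section 3

### A.1 Proof of Lemma 1

Write $m=\Delta+1$ and $L=L_\Delta$, and note that $L\ge m(m-1)$. It suffices to find a part of sum $L$ in a multiset of sum at least $2L$.

We have $2L>(m-2)\cdot m(m+1)/2$. This is immediate for $m\le3$, and follows from $L\ge m(m-1)(m-2)/2$ for $m\ge4$. Hence some number $j$ occurs at least $m-1$ times. Set aside $m-1$ copies of $j$.

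Any $j$ integers contain a non-empty group with sum divisible by $j$, as two of their $j+1$ prefix sums are congruent. Extract such groups from the other entries until fewer than $j$ entries remain. Each group has sum at most $jm$, and together the groups have sum at least
$$2L-j(m-1)-(j-1)m\ge L-j(m-1).$$

Collect groups until their total first reaches $L-j(m-1)$. All totals are multiples of $j$, so before each addition the total is at most $L-jm$. Thus the final total is at most $L$, and the reserved copies of $j$ complete it to exactly $L$. ∎

## B Additional Material for Section 4

### B.1 Proof of Lemma 8

Every bin contains an even number of threes, which we glue in pairs into *sixes*. A bin holds at most $\lfloor s/6\rfloor$ sixes, at most $\lfloor s/4\rfloor$ sixes and fours together, and at most $\lfloor s/3\rfloor$ threes and fours together. So (1)–(3) are necessary.

For sufficiency, note that $x_3$ is even, and let $y=x_3/2$. It is enough to fit the $y$ sixes and $x_4$ fours into $k$ bins, since the remaining room in each bin is even and the twos fill it exactly.

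Let $\varepsilon\in\{0,1\}$ be the parity of $s/2$. The room left by $b$ sixes is divisible by four if and only if $b\equiv\varepsilon\pmod2$. Let $B=\lfloor s/6\rfloor\ge\varepsilon$, and let $B'\in\{B-1,B\}$ have parity $\varepsilon$.

*Case A: $y<\varepsilon k$.* Then $\varepsilon=1$. Put the sixes into distinct bins. Each bin can take $\lfloor s/4\rfloor$ sixes and fours in total, so the fours fit by (2).

*Case B: $\varepsilon k\le y\le B'k$.* Give every bin between $\varepsilon$ and $B'$ sixes, so that at most one bin gets a number of the wrong parity. There is then room for $\lfloor(ks-6y)/4\rfloor\ge x_4$ fours.

*Case C: $y>B'k$.* By (1), we have $y\le Bk$, so $B'=B-1$. Thus $s-6B$ is not divisible by four, which forces $s=6B+2$ and $\lfloor s/3\rfloor=2B$. Give every bin $B-1$ or $B$ sixes. The $kB-y$ bins with $B-1$ sixes take two fours each, and $x_4\le2(kB-y)$ by (3). ∎

### B.2 Proof of Lemma 9

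**Necessity.** For a single bin, $W$, $D$, and $E$ are non-negative and congruent to $s$, $-s$, and $2s$ modulo $5$, respectively. Also, $W\ne1$. This gives $W\ge6$ and $D\ge4$ in (a), and $D\ge3$ and $E\ge4$ in (b). Summing over the bins proves the inequalities.

**Sufficiency for $s=6$.** From $W\ge6k$ we get $x_5=0$ and $W=6k$. Then $D\ge2W/3$, which means $x_2\ge x_4$. Pair each four with a two, pair up the threes (their number is even), and group the remaining twos in triples.

**Sufficiency for the other sizes.** Here $12\mid s$ and $5\nmid s$. We use induction on $k$. The case $k=1$ is trivial, so let $k\ge2$.

Suppose first that $5x_5\le s-6$. From the entries other than five, extract blocks of sum $12$ as long as possible. The leftover contains at most three threes, and its even entries sum to at most $10$. If it contains at least two threes, then no subset of its even entries sums to $6$, so they sum to at most $8$. In either case, the leftover has sum at most $17$.

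Together with all the fives, the leftover has a sum that is divisible by $12$ and at most $s+11$, hence at most $s$. Put these entries into one bin, and fill all bins with the blocks.

Otherwise, $x_5\ge\lfloor s/5\rfloor$. Then any group of smaller entries whose sum is at most $s$ and congruent to $s$ modulo $5$ can be completed to a bin with fives. It remains to choose such a group whose removal preserves the inequalities for $k-1$.

In (a), removing $\{2,4\}$ or $\{3,3\}$ lowers $(W,D)$ by exactly $(6,4)$. If neither group is available, then $x_3\le1$ and one of the following holds.

- There are no fours. Then $W\ge12$ gives $x_2\ge3$, and we remove $\{2,2,2\}$. The remainder has $W\ge6(k-1)$, and $D\ge2W/3$ because it has no fours.
- There are no twos. Then $D\ge8$ gives $x_4\ge4$, and we remove $\{4,4,4,4\}$. The remainder has $D\ge4(k-1)$, and $W\ge3D/2$ because it has no twos.

In (b), removing $\{2\}$ or $\{3,4\}$ lowers $(D,E)$ by exactly $(3,4)$. If neither group is available, then one of the following holds.

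- All entries are fours and fives. Then $x_4=D\ge3k$, and we remove $\{4,4,4\}$. The remainder has $D\ge3(k-1)$ and $E=3D$.
- All entries are threes and fives. Then $x_3=E\ge4k$, and we remove $\{3,3,3,3\}$. The remainder has $E\ge4(k-1)$ and $D=2E$.

In every case, the induction hypothesis applies to the remainder. ∎
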